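\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\init}{\mathsf{start}}

\begin{document}
\title{Exact Reward Maximization for a Single Queue with Deadlines is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a non-preemptive single server queue in which the service time, deadline and reward of a job are revealed when it arrives. The input is i.i.d., with finitely supported distributions written in binary. We prove that deciding whether a given long run reward is attainable is EXPTIME-complete. This holds even when the reward equals the service time, at most six jobs wait, service times and deadlines lie in arbitrarily short intervals, and interarrival times, service times and deadlines are mutually independent. We also prove, with no complexity assumption, that no deterministic polynomial time rule which decides from the current state is optimal on all such queues. The hardness concerns exact or exponentially accurate optimization. When idling is allowed, and service times and deadlines are at most a fixed multiple of the shortest interarrival time, we give a fully polynomial approximation scheme.
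\end{abstract}

\section{Introduction}
\label{sec:intro}
A router that carries voice, video or sensor traffic has to choose which packets to send before they become useless. It reads the length of each packet on arrival, and it cannot interrupt a transmission. The designer would like a rule that uses this information optimally and is cheap to run. This paper shows that in general there is no such rule, even for one link with independent and identically distributed traffic.

Simple optimal rules are known in neighboring models. Panwar, Towsley and Wolf \cite{PTW} proved that Earliest Deadline First (EDF) loses the fewest jobs among non-idling policies in a class of non-preemptive M/G/1 queues whose service times are hidden from the scheduler. They also proved its optimality for the discrete time G/D/1 queue with unit service. Kruk, Lehoczky, Ramanan and Shreve \cite{KLRS} proved that EDF loses the least work when preemption is allowed and partial service counts. For overloaded many-server systems with exponential patience, Atar, Giat and Shimkin \cite{AGS} found an asymptotically optimal index rule.

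Raviv and Leshem \cite{RL} observed that a scheduler which knows the service times can improve on EDF. They proposed the Maximum Utility with Dropping (MUD) policy and reported its optimality in two cases: constant service time with two rewards, and two service times with constant reward. For general service times they gave simulations and noted a resemblance to NP-hard sequencing problems. They left open whether an efficient optimal policy exists in that case.

Hardness of sequencing does not settle the question. Offline scheduling is NP-complete with two job lengths \cite{EW}, and scheduling of recurring tasks is PSPACE-complete \cite{Pin}. In those problems the instance prescribes which jobs appear and when. A queue with i.i.d.\ input is described only by its distributions.

The closest earlier result is due to Papadimitriou and Tsitsiklis \cite{PT}, who proved that optimal control of queuing \emph{networks} is EXPTIME-complete. Their construction has many servers and customer classes, connected by routing. We know of no published result of this strength for a single server with i.i.d.\ input. One must also distinguish the optimal value from the optimal policy. Moseley, Pruhs, Uetz and Zhou \cite{MPUZ} point out, for stochastic scheduling on parallel machines, that a value can be hard to compute while a policy attaining it is easy to run. We treat both.

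Our hard queues have the following properties, where $\zeta>0$ is any fixed small number.
\begin{itemize}
\item Interarrival times, service times and deadlines are three independent i.i.d.\ sequences.
\item The reward equals the service time, so the goal is to lose as little work as possible.
\item Interarrival times are $1$ or $10$, service times lie in $[2-\zeta,2+\zeta]$, and deadlines lie in $[5,5+\zeta]$. Hence at most six jobs wait.
\end{itemize}
In particular, every deadline exceeds twice the longest service time, which is the condition used in \cite{RL} against priority inversion. The number of distinct service times and deadlines grows with the instance, as does their binary precision.

For these queues we prove that comparing the optimal reward with a given number is EXPTIME-complete, whether or not idling is allowed (Theorem~\ref{T:value}). We then consider deterministic policies that start afresh after long gaps in the traffic, as EDF and MUD do. Running such a policy within $2^{-3n}$ of the optimum, on all instances of length $n$, requires time $2^{n^{\Omega(1)}}$ (Theorem~\ref{T:policy}). High accuracy is essential here. With idling allowed, a class containing these queues has a fully polynomial approximation scheme (Theorem~\ref{T:fptas}).

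The proof stores a computation in the offset between service completions and arrival instants. Serving a packet of unusual length changes this offset, and the change persists as long as the server is busy. Several ingredients come from earlier work. Games on one binary counter were shown to be EXPTIME-complete by Jurdzi\'nski, Sproston and Laroussinie \cite{JSL}, and Arul and Reichert \cite{AR} encoded the control states in the counter itself. Haase and Kiefer \cite{HK} treated stochastic versions and noted an obstacle: a particular play of exponential length has doubly exponentially small probability. We avoid it by using the interactive proofs of Goldwasser, Kalai and Rothblum \cite{GKR}. The approximation scheme uses the rounding of monotone value functions of Halman et al.\ \cite{HKLOS}. What is new is the simulation by a queue whose input has no memory and whose scheduler may refuse any job.

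Section~\ref{sec:model} defines the model. Section~\ref{sec:aux} develops three auxiliary control problems. Section~\ref{sec:ptd} builds the queue and analyzes a policy for it. Section~\ref{sec:complexity} proves the theorems, and Section~\ref{sec:conclusion} concludes.

\section{Queuing with known service times and deadlines}
\label{sec:model}
Jobs $J_0,J_1,\dots$ arrive at times $t_0=0$ and $t_i=t_{i-1}+A_i$, where $A_i>0$. Job $J_i$ has service time $B_i>0$, deadline $D_i\ge0$ and reward $W_i\ge0$. The input satisfies the following assumptions.
\begin{enumerate}[label=A\arabic*]
\item The triple $(B_i,D_i,W_i)$ is revealed at time $t_i$.
\item The $A_i$ are i.i.d., the triples are i.i.d., and the two sequences are independent.
\item Both laws are known and have finite support. An \emph{instance} lists their values and probabilities as fractions in binary. Its length is denoted by $n$.
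\end{enumerate}
The service mechanism satisfies the following assumptions.
\begin{enumerate}[label=SA\arabic*]
\item One server handles one job at a time, without interruption.
\item Job $J_i$ may be started at any time in $[t_i,t_i+D_i]$, and then earns $W_i$. It may also be dropped.
\item A decision at time $t$ uses only arrivals up to and including $t$.
\end{enumerate}
A policy is \emph{non-idling} if the server is never left free while an unexpired, undropped job waits. This is required in \cite{RL}. We treat both versions of the model.

\begin{definition}
The \emph{gain} of a policy $\pi$ is
\[
g(\pi)=\liminf_{k\to\infty}\frac1k\,\E\sum_{i<k}W_i\mathbf 1\{J_i\text{ is served}\}.
\]
The optimal gain $g^*$ is its supremum over the allowed policies.
\end{definition}
The reward per unit time is $g(\pi)/\E A$. If $W=B$, the fraction of work delivered is $g(\pi)/\E B$.

\begin{definition}
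A policy is \emph{regenerative} if it is deterministic and starts afresh, as at time $0$, after every interarrival time larger than $B_{max}+D_{max}$.
\end{definition}
The system is empty after such a gap. Hence every deterministic rule that decides from the current state is regenerative.

\begin{definition}
For an integer $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the class of instances with $B_{max},D_{max}\le\Lambda A_{min}$. For a rational $\zeta\in(0,1/20]$, let $\mathcal Q_\zeta\subset\mathcal C_6$ be the class in which $A,B,D$ are mutually independent and
\[
W=B,\quad A\in\{1,10\},\quad |B-2|\le\zeta,\quad 5\le D\le5+\zeta .
\]
\end{definition}

EXPTIME is the class of languages decidable in deterministic time $2^{\mathrm{poly}}$. From now on we fix $\zeta$ and a language $\mathcal L\in\mathrm{EXPTIME}$, and transform a word $X$ into an instance of $\mathcal Q_\zeta$. All numbers constructed have polynomially many bits. We write $x^+=\max(x,0)$, and $x\bmod k$ takes values in $[0,k)$.

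\section{Auxiliary control problems}
\label{sec:aux}

\subsection{The Bit Game}
A \emph{bit game} has a finite set of states, an initial state $\sigma_0$, and a memory $z=(z_0,\dots,z_{m-1})\in\{0,1\}^m$ that is initially zero. For each state $\sigma$ and each $\omega\in\{0,1\}$ it has a list of moves $(i,b,\sigma')$. A move is \emph{legal} if $z_i=b$.

In each round a fair coin $\omega$ is tossed, and the player chooses a legal move from the list of $(\sigma,\omega)$. Bit $i$ is flipped and the state becomes $\sigma'$. If there is no legal move, the player is \emph{stuck}.

\begin{lemma}\label{L:game}
From $X$ one can compute in polynomial time a bit game and an integer $L\ge\max(m,5)$, written in binary, with the following properties. If $X\in\mathcal L$, some strategy is never stuck. If $X\notin\mathcal L$, every strategy is stuck within $L-1$ rounds with probability at least $1/2$.
\end{lemma}
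This is a scaled-up form of the theorem of \cite{GKR} that every language in P has a public coin interactive proof with a logarithmic space, polynomial time verifier. The Appendix gives a direct proof.

\subsection{The Counter Process}
A \emph{counter process} has finitely many locations and edges. An edge $e$ joins two \emph{distinct} locations and has an update $u_e$ and a rate $\rho_e>0$. The state is a location $q$ and a real counter $c\ge0$. An edge is \emph{enabled} if it leaves $q$ and $c+u_e\ge0$.

Each edge is offered at the points of an independent Poisson process of rate $\rho_e$. When an enabled edge is offered, the controller may take it, moving to its head $q'_e$ and adding $u_e$ to $c$. The process stops at an independent exponential time of rate $1$, and the controller then pays $c$.

Let $V(q,c)\in[0,c]$ be the minimal expected payment. With $V=V(q,c)$ and $V_e=V(q'_e,c+u_e)$, the Bellman equation is
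\begin{equation}\label{E:bell}
c-V=\sum_{e\text{ enabled}}\rho_e\,(V-V_e)^+ .
\end{equation}
Equivalently, with $E$ ranging over the sets of enabled edges,
\begin{equation}\label{E:ratio}
V=\min_E\frac{c+\sum_{e\in E}\rho_eV_e}{1+\sum_{e\in E}\rho_e}.
\end{equation}
We use three consequences.
\begin{enumerate}[label=P\arabic*]
\item\label{P1} $V\le V_e+c/\rho_e$ for every enabled $e$.
\item\label{P2} $V$ is at least the minimum of $c$ and the values $V_e$ of the enabled edges.
\item\label{P3} Assign a number $l_e$ to every edge leaving $q$, with $l_e\le V_e$ if $e$ is enabled. Put $R=(c+\sum\rho_el_e)/(1+\sum\rho_e)$, summing over all these edges. If $R\ge l_e$ for all of them, then $V\ge R$.
\end{enumerate}
The first two follow from \eqref{E:ratio}. For the third, $V<R$ would give $c-V>c-R=\sum\rho_e(R-l_e)$, and the last sum is at least the right side of \eqref{E:bell}.

The controller cannot be forced to accept a coin toss, and the counter cannot test an individual bit. The construction below handles the first difficulty by making each toss reduce the payment. It handles the second by random audits.

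\begin{lemma}\label{L:counter}
From $X$ one can compute in polynomial time a counter process, a state $(\init,c_0)$, and rationals $\delta\in(0,1)$ and $c^*\in[0,c_0]$, such that
\begin{align*}
X\in\mathcal L&\ \Rightarrow\ V(\init,c_0)\le c^*-\delta,\\
X\notin\mathcal L&\ \Rightarrow\ V(\init,c_0)\ge c^*+\delta .
\end{align*}
Moreover, an edge $e^*$ of rate $1$ and update $c^*-c_0$ leads from $\init$ to a location with no outgoing edge.
\end{lemma}
\begin{proof}
Take the game of Lemma~\ref{L:game} and put
\begin{gather*}
C=3^m,\quad \eta=\frac1{4L},\quad \delta=\frac1{256L},\quad \lambda=\frac{L^2C}{\delta},\\
K=2(1+\lambda),\quad \mu=\frac{12L^3K}{\delta},\quad c_0=LK .
\end{gather*}
The edges are as follows. The second row is included for every move $(i,b,\sigma')$ in the list of $(\sigma,\omega)$. The last row stands for two parallel edges for each $0\le i<m$.
\[
\begin{array}{lll}
\text{edge}&\text{update}&\text{rate}\\ \hline
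\wait_\sigma\to\pick_{\sigma,\omega}&-K&\lambda(1-\eta)/2\\
\pick_{\sigma,\omega}\to\wait_{\sigma'}&(1-2b)3^i&\mu\\
\wait_\sigma\to\test_m&0&\lambda\eta\\
\test_m\to\mathsf{loop}&-K&\mu\\
\mathsf{loop}\to\test_m&0&\mu\\
\test_{i+1}\to\test_i&0\text{ or }-3^i&\mu
\end{array}
\]
We call the edges of the first row \emph{coin edges} and those of the third row \emph{audit edges}.

Call $\langle z\rangle=\sum_i z_i3^i$ the \emph{code} of $z$. A legal move turns $\langle z\rangle$ into the code of the new memory. An illegal move creates a digit $-1$ or $2$. The result is not a code, because its digitwise difference from any code is nonzero and has entries of absolute value at most $2$.

From $\test_m$ the controller can subtract only a multiple of $K$ plus a code. Let $y$ be an integer with $|y|\le LC$, and let $jK+y\ge0$ for an integer $j$. Since $K>(L+1)C$,
\begin{equation}\label{E:audit}
V(\test_m,jK+y)\ge1\quad\text{if $y$ is not a code.}
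\end{equation}
If $y$ is a code and $0\le j\le L$, the counter can be cleared with at most $3L$ edges. By \ref{P1}, $V(\test_m,jK+y)$ is then at most $\xi:=6L^2K/\mu=\delta/(2L)$.

Put $d=\lambda(1-\eta)/(1+\lambda)$, $F_0=0$ and
\[
F_j=\frac{jK+\lambda(1-\eta)F_{j-1}}{1+\lambda}=2j+dF_{j-1}.
\]
Induction gives $F_j-F_{j-1}\ge2$ and $F_j\le jK/(1+\lambda\eta)\le jK/2$. We compare $V_0=V(\wait_{\sigma_0},c_0)$ with $F_L$.

\emph{Case $X\in\mathcal L$.} Consider the positions $(\sigma,z)$ from which the player can avoid being stuck forever. Let $x_j$ be the maximum of $(V(\wait_\sigma,jK+\langle z\rangle)-F_j)^+$ over them. The audit edge and \ref{P1} give $x_0\le\xi+4LC/\lambda$. For $1\le j\le L$, use all three outgoing edges in \eqref{E:ratio}, and follow each coin edge by a legal move to another such position. With \ref{P1} this gives $x_j\le x_{j-1}+C/\lambda+\xi$. Hence
\begin{equation}\label{E:yes}
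V_0\le F_L+5LC/\lambda+(L+1)\xi\le F_L+2\delta .
\end{equation}

\emph{Case $X\notin\mathcal L$.} Put $\varphi_0=0$. For $j\ge1$, let $\varphi_j(\sigma,y)=1$ if $y$ is not a code. Let $\varphi_j(\sigma,\langle z\rangle)$ be the least probability of being stuck within $j-1$ rounds from $(\sigma,z)$. Write $\tilde F_j=F_j-j\delta/L$. We claim that
\begin{equation}\label{E:claim}
V(\wait_\sigma,c)\ge\tilde F_j+\tfrac\eta2\,d^{\,j}\varphi_j(\sigma,y)
\end{equation}
whenever $c=jK+y\ge0$, $0\le j\le L$, and $y$ is an integer with $|y|\le(L-j)C$.

The claim is trivial for $j=0$. Let $j\ge1$. If $j=1$, put $\chi_\omega=0$. Otherwise let $\chi_\omega$ be the minimum of $1$ and of the numbers $\varphi_{j-1}(\sigma',y+(1-2b)3^i)$ over all moves in the list of $(\sigma,\omega)$, legal or not. Assign to the coin edge $\omega$ the number
\[
l_\omega=\tilde F_{j-1}+\tfrac\eta2\,d^{\,j-1}\chi_\omega .
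\]
This is a lower bound on the value at its head. For $j=1$ it is zero. For $j\ge2$ this follows from \ref{P2}, the induction hypothesis, and $c-K\ge(j-1)K-LC\ge F_{j-1}+1$.

Assign to the audit edge the number $l=\mathbf 1\{y\text{ is not a code}\}$, which is a lower bound by \eqref{E:audit}. Since $c\ge jK-LC$ and $LC/\lambda=\delta/L$, the ratio in \ref{P3} satisfies
\[
R\ge\tilde F_j+\frac\eta2\,l+\frac\eta2\,d^{\,j}\,\frac{\chi_0+\chi_1}2 .
\]
We have $\tilde F_j\ge\tilde F_{j-1}+1\ge1$, so $R$ is at least each assigned number. Thus $V(\wait_\sigma,c)\ge R$.

If $y$ is not a code, \eqref{E:claim} follows from $l=1$. If $y$ is a code, then $(\chi_0+\chi_1)/2=\varphi_j(\sigma,y)$. Indeed, both sides vanish for $j=1$, and for $j\ge2$ illegal moves contribute $1$ to the minimum, the same as being stuck. This proves the claim.

Since $d^L\ge1-L\eta-L/\lambda\ge1/2$ and $\varphi_L(\sigma_0,0)\ge1/2$, we obtain
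\begin{equation}\label{E:no}
V_0\ge F_L-\delta+\eta/8=F_L+7\delta .
\end{equation}

\emph{The start location.} We have
\[
F_L=\frac{2L}{1-d}-\frac{2d(1-d^L)}{(1-d)^2}.
\]
Repeated squaring with rounding approximates $d^L$ to polynomially many bits in polynomial time. So we can compute a rational $c^*\in[F_L+4\delta,F_L+5\delta]$, and $c^*\le c_0$.

Add the location $\init$, an edge $\init\to\wait_{\sigma_0}$ of update $0$ and rate $\mu$, and the edge $e^*:\init\to\test_0$. If $X\in\mathcal L$, then \ref{P1} and \eqref{E:yes} give $V(\init,c_0)\le V_0+\delta\le c^*-\delta$. If $X\notin\mathcal L$, then $c_0\ge V_0\ge c^*+2\delta$ by \eqref{E:no}. Each ratio in \eqref{E:ratio} at $(\init,c_0)$ is an average of $c_0$, $V_0$ and $c^*$ in which $c^*$ has weight at most $1/2$. It is therefore at least $c^*+\delta$.
\end{proof}

\subsection{The Phase Process}
We now remove the locations. Number them $0,\dots,M$, with $\init=0$. Let $\rho=\sum_e\rho_e$, and let $U$ be the largest of $c_0$ and the numbers $|u_e|$. Put
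\begin{gather*}
\alpha=\zeta2^{-M-1},\qquad \tau=\frac{\alpha}{8(1+\rho)U},\\
\theta_q=\alpha(2^q-1)+\tau c_0\qquad(0\le q\le M).
\end{gather*}
For an edge $e$ from $q$ to $q'$ put $v_e=\theta_{q'}-\theta_q-\tau u_e$. Then $0\le\theta_q\le\zeta$ and $0<|v_e|\le\zeta$. Define
\[
\ell(y)=\min_q\big((\theta_q-y)\bmod1\big).
\]

The state of the \emph{phase process} is a real number $y$. The shift $v_e$ is offered at rate $\rho_e$ and may be accepted in \emph{every} state. The process stops at rate $1$, and the controller pays $\ell(y)$. The minimal expected payment $G(y)\in[0,1]$ satisfies
\begin{equation}\label{E:G}
\ell(y)-G(y)=\sum_e\rho_e\big(G(y)-G(y+v_e)\big)^+ .
\end{equation}
It is the unique bounded fixed point of the monotone contraction
\[
(\mathcal T\Psi)(y)=\frac{\ell(y)+\sum_e\rho_e\min\{\Psi(y),\Psi(y+v_e)\}}{1+\rho}.
\]

\begin{lemma}\label{L:phase}
If $0\le c\le c_0$, then $G(\theta_q-\tau c)=\tau V(q,c)$. In particular, with $v^*=v_{e^*}$,
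\[
G(0)=\tau V(\init,c_0),\qquad G(v^*)=\tau c^* .
\]
\end{lemma}
\begin{proof}
The phase controller can copy any strategy for the counter process, keeping $y=\theta_q-\tau c$. Since $\ell(\theta_q-\tau c)\le\tau c$, this proves the upper bound.

Call $y$ \emph{near} if $\ell(y)\le\alpha/4$. The $\theta_q$ are at least $\alpha$ apart modulo $1$. So a near point has a unique label $(p,c)$ with $y\equiv\theta_p-\tau c\pmod 1$ and $\tau c=\ell(y)$.

Let $e$ go from $q$ to $q'$. Suppose that $y$ and $y+v_e$ are near, with labels $(p,c)$ and $(p',c')$. Then
\[
\alpha(2^p+2^{q'}-2^q-2^{p'})\equiv\tau(c+u_e-c')\pmod1 .
\]
The left side has absolute value at most $\zeta$, and the right side at most $3\alpha/8$. So the two sides are equal, and both vanish because the left side is a multiple of $\alpha$. A sum of two powers of $2$ determines its terms, and $q\ne q'$. Hence $p=q$, $p'=q'$ and $c'=c+u_e$. Thus every shift between near points corresponds to an enabled edge.

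Put $\Psi(y)=\tau\min\{V(p,c),c_0\}$ at near points and $\Psi(y)=\tau c_0$ elsewhere. We check that
\begin{equation}\label{E:sub}
\ell(y)-\Psi(y)\ge\sum_e\rho_e\big(\Psi(y)-\Psi(y+v_e)\big)^+ .
\end{equation}
If $y$ is not near, this follows from $\ell(y)>\alpha/4\ge(1+\rho)\tau c_0$. If $y$ is near, only shifts to near points contribute. By \eqref{E:bell} their contribution is at most $\tau(c-V(p,c))\le\ell(y)-\Psi(y)$.

Inequality \eqref{E:sub} says that $\Psi\le\mathcal T\Psi$, so $\Psi\le G$. For $c\le c_0$ the point $\theta_q-\tau c$ is near and $V(q,c)\le c_0$, which gives the lower bound.
\end{proof}

\section{Phase Tracking with Dropping scheduling policy}
\label{sec:ptd}

\subsection{The Queue and the Policy}
Let $\gamma>0$ be a small rational with $\gamma(1+\rho)\le1/100$, to be fixed later. Put $\theta_{M+1}=\theta_0+1$. The instance has $W=B$ and three independent laws.
\begin{itemize}
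\item $A=10$ with probability $\gamma$, and $A=1$ otherwise.
\item $B=2+v_e$ with probability $\gamma\rho_e$ for each edge $e$, where the probabilities of equal values are added. Such a job is \emph{special}. Otherwise $B=2$ and the job is \emph{ordinary}.
\item $D=5+\Theta$, where $\Theta=\theta_q$ with probability $\theta_{q+1}-\theta_q$ for $0\le q\le M$.
\end{itemize}
This instance belongs to $\mathcal Q_\zeta$.

The gaps of length $10$ empty the system and divide the input into i.i.d.\ \emph{cycles}. In one cycle, jobs $J_0,\dots,J_T$ arrive at times $0,\dots,T$, where $\Prob(T=t)=\gamma(1-\gamma)^t$. They expire in the order of arrival.

Let $Y_t$ be the sum of $B_i-2$ over the jobs of the cycle started strictly before time $t$, and let $Y$ be its final value. Put $Z=T+D_T+2$, which does not depend on the policy. The \emph{shortfall} is
\[
S=Z-(\text{work served in the cycle}).
\]
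All service ends by $T+7+2\zeta$, so $S\ge-1$. By the renewal reward theorem, a regenerative policy has gain $\gamma(\E Z-\E S)$.

Under any policy, the conditional expected reward of a cycle, given the earlier cycles, is at most the optimum for one cycle. On average, $1+(k-1)\gamma$ cycles begin among the first $k$ jobs. Hence
\begin{equation}\label{E:gain}
g^*=\gamma\big(\E Z-\inf\E S\big).
\end{equation}
The infimum is over the allowed policies for one cycle. By conditioning on their random choices, we may take them to be deterministic.

The following non-idling regenerative policy is called Phase Tracking with Dropping (PTD).

\begin{tcolorbox}
\centerline{PTD}
\begin{enumerate}
\item At the first arrival of each cycle set $y:=0$.
\item Wait until the server is free and an unexpired job is waiting. Discard expired jobs.
\item If a special job is waiting, take the oldest one, and let its service time be $2+v$. If $G(y+v)<G(y)$, start it and set $y:=y+v$. Otherwise drop it. Go to step 2.
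\item Start the oldest waiting job and go to step 2.
\end{enumerate}
\end{tcolorbox}

\subsection{PTD Performance Analysis}
The deadline law was chosen to produce the function $\ell$. Put $\kappa=\frac12+\E\Theta-\theta_0$.

\begin{lemma}\label{L:saw}
Let $\omega$ be a fair bit independent of $\Theta$. For every integer $k$ and real $y$,
\[
\E\big[(k+\omega+\Theta-y)\bmod2\big]=\kappa+\ell(y).
\]
\end{lemma}
\begin{proof}
Averaging over $\omega$ gives $\frac12+\E[(\Theta-y)\bmod1]$. This function of $y$ has period $1$, is left-continuous, and has slope $-1$ between the points $\theta_q$. Just after $\theta_q$ it jumps up by $\theta_{q+1}-\theta_q$. The same is true of $\ell$. Their difference is therefore constant, and at $\theta_0$ it equals $\kappa$.
\end{proof}

Let $N$ count the special jobs $J_i$ of the cycle such that either $i\ge T-6$ or one of the next seven jobs of the cycle is special. Let $I=1$ if no job is started before time $1$, and $I=0$ otherwise.

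\begin{lemma}\label{L:path}
\begin{enumerate}[label=(\alph*)]
\item If $N=0$, every policy has $S\ge I+((Z-I-Y)\bmod2)$.
\item PTD always has $S\le10+N$.
\item If $N=0$, $T\ge7$ and $J_0$ is ordinary, PTD has $S=(Z-Y)\bmod2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Ordinary jobs start by time $T+D_T$ and so finish by $Z$. Special jobs arrive by $T-7$ and finish before $T+1$. The work served is therefore at most $Z-I$. It is also congruent to $Y$ modulo $2$.

(b) Suppose that the server is idle at a time $u\in[2,T]$. Two jobs arrived during $(u-2,u]$. An ordinary one would still be waiting or in service, so both are special. The idle time in $[2,T]$ is thus at most $N$. The rest of $[0,Z]$ has length less than $10$.

(c) By the argument for (b), and since $J_0$ occupies $[0,2)$, there is no idle time before $T$.

Suppose that $J_{i-1}$ and $J_i$ are ordinary and that $J_i$ is started after waiting for a time $w<4$. Then $J_{i-1}$ has not expired. It must have been started already, at least $2$ time units earlier, so it waited at most $w-1$. As $J_{T-4},\dots,J_T$ are ordinary, four such steps show that $J_T$ cannot be started before $T+4$.

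Hence $J_T$ is waiting or in service throughout $[T,T+D_T]$. The server is busy from time $0$ until after $T+D_T$, and no job can be started later. So the work served lies in $(Z-2,Z]$ and is congruent to $Y$ modulo $2$.
\end{proof}

An \emph{opening} is an event which requires $T\ge7$ and fixes the attributes of $J_0,\dots,J_6$, all of them ordinary except possibly $J_1$. On an opening, a deterministic policy has constant $I$ and $Y_7$.

Put $\epsilon=(1+\rho)^2\sqrt\gamma$. The constants in the $O(\cdot)$ terms below are absolute. The expected number of special jobs in a cycle is at most $1+\rho$, and each is counted in $N$ with probability at most $7\gamma(1+\rho)$. Therefore
\begin{equation}\label{E:N}
\Prob(N>0)\le\E N\le7\gamma(1+\rho)^2 .
\end{equation}
The same bound holds conditionally on an opening. It also holds conditionally on $T\ge1$ and on the attributes of $J_0$ and $J_1$, if $J_0$ is ordinary.

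\begin{lemma}\label{L:mean}
For every opening $\mathcal H$ and every deterministic policy,
\[
\E[S\mid\mathcal H]\ge\kappa+G(Y_7)+I-O(\epsilon).
\]
For PTD, $\E[S\mid\mathcal H]\le\kappa+G(Y_7)+O(\epsilon)$.
\end{lemma}
\begin{proof}
All expectations are conditional on $\mathcal H$. Let $T'$ be the largest odd integer not exceeding $T$. If $N=0$, no special job starts at or after time $T-1$, so $Y=Y_T=Y_{T'}$.

Given $T'$ and $Y_{T'}$, the bit $T-T'$ equals $1$ with probability $(1-\gamma)/(2-\gamma)=\frac12+O(\gamma)$, and $D_T$ is an independent copy of $5+\Theta$. Lemma~\ref{L:saw} and \eqref{E:N} give
\begin{equation}\label{E:one}
\E\big[(Z-I-Y)\bmod2\big]=\kappa+\E\,\ell(Y_T)+O(\epsilon).
\end{equation}

For $7\le t\le T$ put $\Delta_t=\big(G(Y_t)-G(Y_t+B_t-2)\big)^+$. Given $T\ge t$ and $Y_t$, the service time $B_t$ has its original law, and $T=t$ has probability $\gamma$. By \eqref{E:G},
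\begin{align*}
\E\sum_{t=7}^T\Delta_t&=\sum_{t\ge7}\gamma\,\E\big[\mathbf 1\{T\ge t\}(\ell-G)(Y_t)\big]\\
&=\E\,(\ell-G)(Y_T).
\end{align*}
Thus $\E\,\ell(Y_T)=G(Y_7)+\E\,\Xi$, where
\[
\Xi=G(Y_T)-G(Y_7)+\sum_{t=7}^T\Delta_t .
\]

If $N=0$, each special job has been started or has expired before the next one arrives. Serving a special job $J_t$ then changes the value of $G$ by $G(Y_t+B_t-2)-G(Y_t)\ge-\Delta_t$. So on $\{N=0\}$ we have $\Xi\ge0$ for every policy, and $\Xi=0$ for PTD.

In all cases $|\Xi|\le1+N'$, where $N'$ counts the special jobs among $J_7,\dots,J_T$. Since $\E N'^2\le\rho+2\rho^2$, the Cauchy--Schwarz inequality and \eqref{E:N} give $\E[|\Xi|\mathbf 1\{N>0\}]=O(\epsilon)$. Hence $\E\,\ell(Y_T)\ge G(Y_7)-O(\epsilon)$, with equality up to $O(\epsilon)$ for PTD.

Combine this with \eqref{E:one} and Lemma~\ref{L:path}. On $\{N>0\}$, use $S\ge-1$ for the lower bound and $S\le11N$ for PTD.
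\end{proof}

\section{Complexity analysis}
\label{sec:complexity}

\subsection{The Optimal Reward}
\begin{theorem}\label{T:value}
Fix a rational $\zeta\in(0,1/20]$. Given an instance of $\mathcal Q_\zeta$ and a rational $g_0$, deciding whether $g^*\ge g_0$ is EXPTIME-complete. It remains hard under the promise $|g^*-g_0|\ge2^{-3n}$. The same holds on $\mathcal C_\Lambda$ for every fixed $\Lambda\ge6$. These statements hold both with and without idling.
\end{theorem}
\begin{proof}
\emph{Membership.} Let $Q$ be a common denominator of all times in the instance. Non-idling policies start jobs only at multiples of $1/Q$. With idling allowed, every start time can be rounded down to such a multiple. This preserves feasibility and needs no additional information.

We obtain a finite Markov decision process. Its state consists of the time since the last arrival, the residual service time, and the attributes and ages of at most $\Lambda+1$ waiting jobs. It has $2^{\mathrm{poly}(n)}$ states. Its optimal average reward is found by linear programming \cite[Ch.~9]{Put}, and determines $g^*$.

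\emph{Hardness.} Use the instance of Section~\ref{sec:ptd}. With probability at least $1-7\gamma(1+\rho)$, a cycle has an opening with seven ordinary jobs, and then $Y_7=0$. Apply Lemma~\ref{L:mean} on these openings. Elsewhere use $S\ge-1$, or Lemma~\ref{L:path}(b) and \eqref{E:N} for PTD. We obtain
\begin{equation}\label{E:opt}
\begin{aligned}
\E S&\ge\kappa+G(0)-O(\epsilon)&&\text{for every policy,}\\
\E S&\le\kappa+G(0)+O(\epsilon)&&\text{for PTD.}
\end{aligned}
\end{equation}

Choose $\gamma\le\tau\delta/8$ so small that these error terms, and those in the proof of Theorem~\ref{T:policy}, are at most $\tau\delta/8$. A small absolute multiple of $(\tau\delta)^2(1+\rho)^{-4}$ will do, and it has polynomially many bits.

Put $g_0=\gamma(\E Z-\kappa-\tau c^*)$, where $\E Z=1/\gamma+6+\E\Theta$. Now apply \eqref{E:gain}, \eqref{E:opt} and Lemmas~\ref{L:counter} and~\ref{L:phase}. If $X\in\mathcal L$, the non-idling policy PTD has gain at least $g_0+\gamma\tau\delta/2$. If $X\notin\mathcal L$, every policy has gain at most $g_0-\gamma\tau\delta/2$. Finally $\gamma\ge2^{-n}$, because $\gamma$ is written in the instance. Hence $\gamma\tau\delta/2\ge2^{-3n}$.
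\end{proof}

\subsection{The Optimal Policy}
We next show that a single decision early in a cycle is as hard as the optimal value. An algorithm \emph{runs} a policy if, given the instance and seven jobs arriving at times $0,\dots,6$, it reports which of them the policy starts before time $7$. Its running time includes any preprocessing of the instance.

\begin{theorem}\label{T:policy}
Fix a rational $\zeta\in(0,1/20]$. There is a constant $\beta>0$ such that no deterministic algorithm with running time $O(2^{n^\beta})$ runs, for every instance of $\mathcal Q_\zeta$, a regenerative policy of gain greater than $g^*-2^{-3n}$. This holds both with and without idling.
\end{theorem}
\begin{proof}
Take the instance constructed for $X$, and let $\pi$ be a regenerative policy with $g(\pi)>g^*-2^{-3n}$. The deadline $\bar D=5+\theta_M$ has probability at least $1-\zeta$. Let $\mathcal H^*$ be the opening in which all seven deadlines equal $\bar D$ and $B_1=2+v^*$. We prove that on $\mathcal H^*$,
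\begin{equation}\label{E:probe}
\pi\text{ serves }J_1\iff X\notin\mathcal L .
\end{equation}
By Lemmas~\ref{L:counter} and~\ref{L:phase}, $|G(0)-G(v^*)|\ge\tau\delta$, and $G(v^*)<G(0)$ exactly when $X\notin\mathcal L$. Put $G_{min}=\min\{G(0),G(v^*)\}$.

Let $\mathcal E_0$ be the event that $J_0$ is ordinary with deadline $\bar D$. On this event $\pi$ starts $J_0$ before time $1$. Otherwise $I=1$ on $\mathcal E_0$, and Lemma~\ref{L:mean} gives $\E S\ge\kappa+G(0)+1/2$. By \eqref{E:opt} the gain would then be at least $\gamma/4$ below $g^*$.

Let $\mathcal E_1=\mathcal E_0\cap\{T\ge1,\ B_1=2+v^*\}$. Then $\Prob(\mathcal E_1)\ge\gamma/2$ and $\Prob(\mathcal H^*\mid\mathcal E_1)\ge1/2$.

Define a policy $\pi'$ that agrees with $\pi$ outside $\mathcal E_0$. On $\mathcal E_0$ it starts $J_0$ at time $0$. At time $1$ it learns whether $\mathcal E_1$ has occurred. If so, it follows PTD for the rest of the cycle. If not, it starts the remaining jobs when $\pi$ would. This policy is feasible, and it is non-idling if $\pi$ is. It earns the same reward as $\pi$ outside $\mathcal E_1$.

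Given $\mathcal E_1$, an opening occurs with probability $1-O(\gamma(1+\rho))$. On each such opening $Y_7\in\{0,v^*\}$, and PTD has $G(Y_7)=G_{min}$. Suppose that \eqref{E:probe} fails. Then $\pi$ has $G(Y_7)\ge G_{min}+\tau\delta$ on $\mathcal H^*$. Arguing as for \eqref{E:opt}, we get
\begin{align*}
\E[S^{\pi'}\mid\mathcal E_1]&\le\kappa+G_{min}+O(\epsilon),\\
\E[S^{\pi}\mid\mathcal E_1]&\ge\kappa+G_{min}+\tau\delta/2-O(\epsilon).
\end{align*}
The difference is at least $\tau\delta/4$. Hence
\[
g(\pi')-g(\pi)\ge\gamma\cdot\frac\gamma2\cdot\frac{\tau\delta}4\ge\gamma^3\ge2^{-3n},
\]
a contradiction. This proves \eqref{E:probe}.

Job $J_1$ expires before time $7$, so an algorithm that runs $\pi$ decides whether $X\in\mathcal L$. By the time hierarchy theorem \cite{HS}, we can choose $\mathcal L\in\mathrm{EXPTIME}$ that is not decidable in time $O(2^{|X|})$. For some $k$, our instance has $n\le|X|^k$ for all long $X$. The constant $\beta=1/(2k)$ has the required property.
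\end{proof}

Some restriction on the memory of the policy is necessary. A scheduler with unlimited memory could spread an exponential computation over many cycles without affecting its long run gain.

\subsection{Approximate Policies}
The last result shows that moderate accuracy is tractable. The joint law of $(B,D,W)$ is now arbitrary.

\begin{theorem}\label{T:fptas}
Fix $\Lambda$ and allow idling. Given an instance of $\mathcal C_\Lambda$ and $\varepsilon\in(0,1)$, one can construct a policy of gain at least $(1-\varepsilon)g^*$. The construction and each decision take time polynomial in $n$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Let $H=\lceil4\Lambda/\varepsilon\rceil$, and let $R_H$ be the optimal expected reward when only $H$ jobs arrive. Any policy, restricted to $H$ consecutive jobs, is a randomized policy for this problem, because the other jobs can be simulated independently. Hence $g^*\le R_H/H$.

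Conversely, use a policy for $H$ jobs, drop the next $2\Lambda$ jobs, and repeat. Every block finds the server free, and $H/(H+2\Lambda)\ge1-\varepsilon/2$. It remains to attain $(1-\varepsilon/2)R_H$.

Information is received only at an arrival, or at an instant when an arrival was possible but did not occur. There are at most $Hn$ such \emph{epochs}, and at each one the time $h$ to the next is known. At an epoch the scheduler commits to an ordered list of waiting jobs, to be served back to back after the work already committed. This loses nothing. A deterministic policy already knows which jobs it will start before the next epoch, and since idling is allowed, starting them earlier cannot hurt.

Let $x$ be the remaining committed work. The rest of the state, denoted by $s$, records the number of arrivals, the time since the last one, and the attributes and ages of the waiting jobs. These jobs are among the last $\Lambda+1$ arrivals, so $s$ takes $Hn^{O(\Lambda)}$ values. The optimal future reward satisfies
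\[
\Phi(s,x)=\max\Big\{\sum W_i+\E\,\Phi\Big(s',\big(x+\sum B_i-h\big)^+\Big)\Big\}.
\]
The maximum is over feasible lists, the sums are over the list, and $s'$ is the next state. The expectation is omitted at the last arrival.

The number of lists is bounded in terms of $\Lambda$, and a nonempty list is feasible exactly when $x$ is at most a threshold. So $\Phi(s,\cdot)$ is a nonincreasing step function. Its breakpoints are multiples of $1/Q$, with $Q$ as in Theorem~\ref{T:value}.

Compute these functions backwards, rounding each value down to $\lceil\log_2(2Hn/\varepsilon)\rceil+1$ significant bits. All positive values lie between $2^{-\mathrm{poly}(n,H)}$ and $HW_{max}$. Each rounded function is monotone and therefore has polynomially many steps. Hence the computation takes polynomial time.

Each epoch loses a fraction at most $\varepsilon/(2Hn)$, so the computed initial value is at least $(1-\varepsilon/2)R_H$. By backward induction, the policy that chooses a maximizing list for the rounded functions earns at least the computed value.
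\end{proof}

\section{Conclusion}
\label{sec:conclusion}
When service times are known on arrival, a single non-preemptive queue with i.i.d.\ input is EXPTIME-complete to optimize exactly, as queuing networks are. The objective can be lost work, for which EDF is optimal in the preemptive model with partial service. No deterministic polynomial time rule based on the current state, including any such refinement of EDF or MUD, is optimal for all service time distributions. On $\mathcal C_\Lambda$ with $\Lambda\ge6$ and idling allowed, accuracy $\varepsilon$ can be reached in time polynomial in $n$ and $1/\varepsilon$, but the optimal gain cannot be computed to that accuracy in time polynomial in $n$ and $\log(1/\varepsilon)$.

The reduction needs lattice arrivals, many distinct service times, and rewards that depend on the service time. We do not know the complexity for Poisson arrivals, for a bounded number of service times, or for equal rewards.

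\appendix
\subsection{Proof of Lemma~\ref{L:game}}
We first describe a public coin verifier for $\mathcal L$ that uses polynomial space and exponential time. It applies the sum-check protocol \cite{LFKN} to one row of a computation at a time, following \cite{GKR}.

Take a one-tape machine for $\mathcal L$. For a suitable $k=\mathrm{poly}(|X|)$, its computation is a table with rows $0,\dots,2^k$, each consisting of $2^k$ cyclically ordered cells. Every entry is a fixed function of three neighboring entries in the previous row. We may assume that cell $0$ of the last row holds a designated symbol exactly when $X\in\mathcal L$.

Identify the symbols with elements of a finite field $\mathbb F$ of characteristic $2$. The local rule is then a polynomial $P$ of total degree at most a constant $d_0$. Index the cells by $\{0,1\}^k$, and let $r_t$ be the multilinear polynomial interpolating row $t$. Let $\mathrm{Eq}$ and $\mathrm{Next}$ be the multilinear interpolants of equality and of the cyclic successor relation. Then
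\begin{align*}
r_t(z)=\sum_{u,v,w\in\{0,1\}^k}&\mathrm{Eq}(z,v)\,\mathrm{Next}(u,v)\,\mathrm{Next}(v,w)\\
&\times P\big(r_{t-1}(u),r_{t-1}(v),r_{t-1}(w)\big),
\end{align*}
because both sides are multilinear in $z$ and agree on $\{0,1\}^k$. The summand has degree at most $d_0+3$ in each variable.

The verifier holds one claimed value of some $r_t(z)$, starting with the accepting symbol in the last row. For each of the $3k$ summation variables in turn, the prover sends a polynomial of degree at most $d_0+3$, claimed to be the remaining sum as a function of that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable to a uniform field element and takes the value there as the new claim.

This leaves a claim about the summand at a point $(u,v,w)$. The prover sends a polynomial of degree at most $2k$, claimed to be the restriction of $r_{t-1}$ to the curve of degree at most $2$ that passes through $u,v,w$ at three fixed parameter values. The verifier uses the three resulting values to check the summand. It then takes the value at a uniform parameter as its claim about $r_{t-1}$. At $t=0$ it checks the claim directly.

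If $X\in\mathcal L$, the honest prover always passes. Otherwise the first claim is false. Distinct polynomials of degree at most $j$ agree at no more than $j$ points. So the probability that, within one row, all checks pass and a false claim becomes true is at most $k(3d_0+11)/|\mathbb F|$. We take the least power of $2$ with $|\mathbb F|\ge2^{k+1}k(3d_0+11)$, enlarged if necessary to hold the symbols. The verifier then rejects with probability at least $1/2$.

The verifier can construct $\mathbb F$ by exhaustive search, and can evaluate $\mathrm{Eq}$, $\mathrm{Next}$ and $r_0$ by summing over all Boolean points. It needs polynomial space and $2^{\mathrm{poly}(|X|)}$ steps.

To obtain the game, let $z$ be the binary work tape of the verifier. Let $\sigma$ record its control state and head positions, with $X$ built into the lists of moves. One step is simulated by a move that reads and flips the scanned bit, followed if needed by a move that flips it back. A step that tosses a coin uses $\omega$, and other rounds ignore $\omega$. A step that receives a bit from the prover offers a move for each value of that bit.

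Rejecting states have no moves. An accepting state $\sigma$ has the moves $(0,0,\sigma)$ and $(0,1,\sigma)$, one of which is always legal. Any $L\ge\max(m,5)$ exceeding twice the time bound by at least $2$ has the required properties. \hfill$\square$

\subsection{List of Acronyms}
\noindent
\begin{tabular}{ll}
EDF & Earliest Deadline First\\
EXPTIME & Deterministic exponential time\\
MUD & Maximum Utility with Dropping\\
PTD & Phase Tracking with Dropping
\end{tabular}

\begin{thebibliography}{99}

\bibitem{PTW}
S.~S. Panwar, D.~Towsley, and J.~K. Wolf, ``Optimal scheduling policies for a class of queues with customer deadlines to the beginning of service,'' \emph{J. ACM}, vol.~35, no.~4, pp. 832--844, 1988.

\bibitem{KLRS}
{\L}.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve, ``Heavy traffic analysis for EDF queues with reneging,'' \emph{Ann. Appl. Probab.}, vol.~21, no.~2, pp. 484--545, 2011.

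\bibitem{AGS}
R.~Atar, C.~Giat, and N.~Shimkin, ``The $c\mu/\theta$ rule for many-server queues with abandonment,'' \emph{Oper. Res.}, vol.~58, no.~5, pp. 1427--1439, 2010.

\bibitem{RL}
L.~Raviv and A.~Leshem, ``Maximizing service reward for queues with deadlines,'' arXiv:1805.11681, 2018.

\bibitem{EW}
J.~Elffers and M.~de~Weerdt, ``Scheduling with two non-unit task lengths is NP-complete,'' arXiv:1412.3095, 2014.

\bibitem{Pin}
D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, and T.~Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.

\bibitem{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, pp. 293--305, 1999.

\bibitem{MPUZ}
B.~Moseley, K.~Pruhs, M.~Uetz, and R.~Zhou, ``Minimizing completion times of stochastic jobs on parallel machines is hard,'' arXiv:2601.17425, 2026.

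\bibitem{JSL}
M.~Jurdzi\'nski, J.~Sproston, and F.~Laroussinie, ``Model checking probabilistic timed automata with one or two clocks,'' \emph{Log. Methods Comput. Sci.}, vol.~4, no.~3, 2008.

\bibitem{AR}
A.~Arul and J.~Reichert, ``The complexity of robot games on the integer line,'' in \emph{Proc. QAPL}, 2013.

\bibitem{HK}
C.~Haase and S.~Kiefer, ``The odds of staying on budget,'' in \emph{Proc. ICALP}, 2015, arXiv:1409.8228.

\bibitem{GKR}
S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' \emph{J. ACM}, vol.~62, no.~4, 2015.

\bibitem{HKLOS}
N.~Halman, D.~Klabjan, C.-L. Li, J.~Orlin, and D.~Simchi-Levi, ``Fully polynomial time approximation schemes for stochastic dynamic programs,'' \emph{SIAM J. Discrete Math.}, vol.~28, no.~4, pp. 1725--1796, 2014.

\bibitem{Put}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

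\bibitem{HS}
J.~Hartmanis and R.~E. Stearns, ``On the computational complexity of algorithms,'' \emph{Trans. Amer. Math. Soc.}, vol. 117, pp. 285--306, 1965.

\bibitem{LFKN}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, vol.~39, no.~4, pp. 859--868, 1992.

\end{thebibliography}
\end{document}
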